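# Lipschitz continuity of the optimal value and the distance to the nearest jump in a nonconvex programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a constrained minimization problem with continuous data on a compact set. The data are perturbed within a normed space of continuous functions that contains the constants and the objective. No convexity, smoothness or constraint qualification is imposed. If the optimal value is finite and continuous on a neighborhood of the given data, it is shown to be Lipschitz continuous near them. The Lipschitz constant with respect to the constraints, and the exact penalty threshold, are bounded in terms of the reciprocal of the distance to the nearest discontinuity, with a sharp constant. For problems in $\mathbb R^n$ whose perturbations include the quadratics, the only obstruction is an isolated optimal solution of a nearby problem that can be made to disappear. For twice continuously differentiable programs with interior solutions, the continuity assumption yields a priori bounds on Lagrange multipliers and, under quadratic growth, a minimax formula for the directional derivatives.

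*Key words:* Marginal values, distance to ill-posedness, exact penalties, parametric optimization.

## 1. Introduction

Let $C$ be a nonempty compact metric space and $K$ a nonempty closed subset of $\mathbb R^m$, where $m\ge1$. To continuous data $f=(f_0,F)$ on $C$, with $F=(f_1,\dots,f_m)$, we attach the problem

$$
\text{minimize } f_0(x)\ \text{ over } x\in C\ \text{ subject to } F(x)\in K. \tag{$P_f$}
$$

Ordinary nonlinear programming corresponds to $C\subset\mathbb R^n$ and

$$
K=\{\xi\mid \xi_i\le0\text{ for }i\le s,\ \ \xi_i=0\text{ for }i>s\}. \tag{1.1}
$$

Integer, conic and complementarity restrictions can be put into $C$ or $K$. Write $p(f)$ for the optimal value ($+\infty$ if there is no feasible point) and $X(f)$ for the set of optimal solutions. By compactness, $X(f)\neq\emptyset$ when $p(f)<\infty$, and $p$ is lower semicontinuous under uniform convergence of the data.

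A theory of marginal values must first establish that $p$ changes at a finite rate. Gauvin and Dubeau [10] obtain this from the Mangasarian–Fromovitz condition. Rockafellar [16, Theorem 5] obtains it from a weaker, second-order constraint qualification, and his directional derivative formulas rest on that result. Later sufficient conditions use constant rank, metric subregularity or covering properties; see [1, 2, 12] and their references.

Rockafellar's theorem shows that $p$ can be Lipschitz continuous even when the feasible set does not move at a Lipschitz rate. One is led to ask what really decides whether marginal values are finite. We show that, when the data may be perturbed freely within a linear class, it is the absence of nearby jumps.

Let $\mathscr F$ be a normed linear space of continuous functions on $C$, with $\max_C|g|\le\|g\|$ for all $g\in\mathscr F$. Our standing assumption is:

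$$
\mathscr F\text{ contains the constant functions and the objective } f_0. \tag{1.2}
$$

For example, $\mathscr F$ may consist of the polynomials of degree at most $D$, or of the $\mathscr C^2$ functions on a ball. If $f_0$ is linear, the affine functions will do, however nonlinear $F$ may be. For $g=(g_0,G)\in\mathscr F^{m+1}$ put

$$
\|G\|=\Big(\sum_{i=1}^m\|g_i\|^2\Big)^{1/2},\qquad \|g\|=\|g_0\|+\|G\|.
$$

The data space is $\mathscr D=f+\mathscr F^{m+1}$, with the distance $\|g-h\|$. Every member of $\mathscr D$ again satisfies (1.2). The norm $|\cdot|$ is Euclidean.

Let $\Sigma$ be the set of points at which $p:\mathscr D\to\mathbb R\cup\{+\infty\}$ is discontinuous, and let

$$
\rho(f)=\operatorname{dist}(f,\Sigma). \tag{1.3}
$$

We call $(P_f)$ *well posed* if $p(f)<\infty$ and $\rho(f)>0$. This is a qualitative requirement, and no modulus of continuity is involved.

The *exact penalty threshold* is

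$$
\kappa(f)=\inf\{L\ge0\mid f_0(x)+L\operatorname{dist}(F(x),K)\ge p(f)\ \text{ for all }x\in C\}, \tag{1.4}
$$

with $\inf\emptyset=\infty$. If $\kappa(f)<\infty$, the infimum is attained. Inserting the feasible points of $(P_g)$ in (1.4) then gives

$$
p(g)\ge p(f)-\|g_0-f_0\|-\kappa(f)\,\|G-F\|\qquad\text{for all }g\in\mathscr D. \tag{1.5}
$$

**Theorem 1.** *Assume (1.2). If $(P_f)$ is well posed, then*

$$
\kappa(f)\le\frac{\|f_0-p(f)\|}{\rho(f)}. \tag{1.6}
$$

*For every $L$ greater than the right side of (1.6), there is a neighborhood of $f$ in $\mathscr D$ on which $p$ is finite, $\kappa\le L$, and*

$$
|p(g)-p(h)|\le\|g_0-h_0\|+L\,\|G-H\|. \tag{1.7}
$$

Thus $p$ is locally Lipschitz at every feasible problem outside the closure of $\Sigma$. Square-root or other non-Lipschitz behavior occurs only where there are jumps arbitrarily close by.

The bound (1.6) can be attained. Take $C=[-1,1]$, $K=\{0\}$, $f_0(x)=x$ and $F(x)=x^3+\varepsilon x$ with $\varepsilon>0$. Let $\mathscr F$ be the affine functions with the maximum norm. A perturbation of norm less than $\varepsilon$ leaves the constraint function strictly increasing with an interior zero, so $\rho(f)\ge\varepsilon$. Since $\kappa(f)=1/\varepsilon$ and $\|f_0-p(f)\|=1$, equality holds in (1.6).

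Nor can the requirement $f_0\in\mathscr F$ be dropped. With $\varepsilon=0$ and only constant perturbations $u$, the optimal value is $-u^{1/3}$ near $u=0$.

The closest predecessor of Theorem 1 is Renegar's perturbation theory for linear and conic linear programs [13]. It bounds dual solutions and changes of the optimal value in terms of the distance to infeasibility; see also Robinson [14]. Reciprocal relations between sensitivity and distance to ill-posedness were studied by Demmel [8], and for metric regularity by Dontchev, Lewis and Rockafellar [9]. Renegar's results depend on convexity. The radius theorem of [9] concerns the constraints alone, and it measures the distance to the failure of a property that is already of Lipschitz type. In Theorem 1 the Lipschitz property is deduced from continuity.

Here are two consequences for polynomial problems. Directional derivatives *in the Hadamard sense* are limits of $[p(f+tk')-p(f)]/t$ as $t\downarrow0$ and $k'\to k$.

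**Corollary 1.** *Let $C\subset\mathbb R^n$ and $K$ be semialgebraic, let $\mathscr F$ consist of the polynomials of degree at most $D$ on $C$, and let $f\in\mathscr F^{m+1}$. If $(P_f)$ is well posed, then $p$ has finite Hadamard directional derivatives at $f$ in all directions.*

**Proof.** For fixed $k$, the quotient $[p(f+tk)-p(f)]/t$ is semialgebraic in $t$, and it is bounded for small $t>0$ by (1.7). It therefore has a limit as $t\downarrow0$. By (1.7) again, the limit is unchanged if $k$ is replaced by $k'\to k$. ∎

Next let $C$ be the unit ball of $\mathbb R^n$ and $K=\{0\}$. Let $p_r(f)$ be the sum-of-squares bound of order $r$. This is the supremum of the numbers $\gamma$ for which

$$
f_0-\gamma=\sigma_0+\sigma_1(1-|x|^2)+\sum_{i=1}^m\pi_if_i,
$$

where $\sigma_0,\sigma_1$ are sums of squares, the $\pi_i$ are polynomials, and each term has degree at most $2r$. General convergence rates for such bounds involve a Łojasiewicz exponent of the constraints [3]. For well-posed problems no such exponent is needed.

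**Corollary 2.** *In this setting, let $\mathscr F$ be the polynomials of degree at most $D$ with the maximum norm on $C$. There are constants $c$ and $r_0$, depending only on $n$ and $D$, such that every well-posed $f\in\mathscr F^{m+1}$ satisfies*

$$
0\le p(f)-p_r(f)\le\frac cr\,\|f_0-p(f)\|\Big(1+\frac{\|F\|}{\rho(f)}\Big)\qquad\text{for } r\ge r_0 .
$$

**Proof.** Slot [17] proves that there are $c_0$ and $r_0$, depending only on $n$ and $D$, with the following property. If $\deg g\le2D$ and $r\ge r_0$, then

$$
g-\min_Cg+c_0r^{-2}\big(\max_Cg-\min_Cg\big)=\sigma_0+\sigma_1(1-|x|^2),
$$

with $\sigma_0,\sigma_1$ as above. We may take $r_0\ge D$.

Put $a=\|f_0-p(f)\|$, $b=\|F\|$ and $\rho=\rho(f)$. The case $a=0$ is trivial. We have $b>0$, because $F=0$ is not well posed. We have $\rho<\infty$, because large constant perturbations destroy feasibility.

Take $g=f_0+\Lambda|F|^2$ with $\Lambda=ra/(\rho b)$. By (1.6),

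$$
\min_Cg\ge p(f)-\frac{\kappa(f)^2}{4\Lambda}\ge p(f)-\frac{ab}{4\rho r}.
$$

Also $\max_Cg-\min_Cg\le2a+rab/\rho$. Slot's representation, with $\pi_i=-\Lambda f_i$, gives the upper estimate. The lower estimate follows by evaluating any representation at an optimal solution. ∎

Section 2 identifies the mechanism by which well-posedness fails, and then turns to multipliers and derivative formulas. The theorems are proved in Section 3, where (1.6) is derived from an exact equality.

## 2. Second-order consequences

When quadratic perturbations are allowed, well-posedness has a topological test. Call $g\in\mathscr D$ *fragile* if $(P_g)$ has a unique optimal solution $x^*$, and there are a neighborhood $U$ of $x^*$ in $C$, a unit vector $e\in\mathbb R^m$ and a number $\lambda_0>0$ such that:

- $x^*$ is the only feasible point of $(P_g)$ in $U$;
- $G(x)+\lambda e\notin K$ for all $x\in U$ and $0<\lambda<\lambda_0$.

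So the solution is an isolated feasible point, and an arbitrarily small shift of the constraints removes it.

**Theorem 2.** *Assume (1.2). Let $C\subset\mathbb R^n$, let $\mathscr F$ contain the polynomials of degree at most two, and let $p(f)<\infty$. The following are equivalent.*

(a) *$(P_f)$ is well posed.*

(b) *$p$ is finite and Lipschitz continuous on a neighborhood of $f$ in $\mathscr D$.*

(c) *There is no sequence of fragile data $g^j\to f$ with $p(g^j)\to p(f)$.*

For a sequence as in (c), every cluster point of the optimal solutions belongs to $X(f)$. To prove Lipschitz continuity it is therefore enough to check that *nearby problems have no isolated feasible points near $X(f)$*.

For the rest of this section, $C$ is a closed ball in $\mathbb R^n$ and $\mathscr F=\mathscr C^2(C)$. This is the space of restrictions to $C$ of $\mathscr C^2$ functions, with the norm

$$
\|g\|=\max_C|g|+\max_C|\nabla g|+\max_C\|\nabla^2g\|.
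$$

The next result illustrates the test for nonsmooth reverse convex constraints.

**Corollary 3.** *Let $K=\mathbb R^m_-$ with $m\le n$, and let $f_0\in\mathscr C^2(C)$. Suppose that $f_1,\dots,f_m$ are continuous and that, for some $\varepsilon>0$, each function $f_i+\varepsilon(x_1^2+\dots+x_m^2)$ is concave in $(x_1,\dots,x_m)$. If $\emptyset\ne X(f)\subset\operatorname{int}C$, then $(P_f)$ is well posed, and the conclusions of Theorem 1 hold.*

**Proof.** For $g$ near $f$, the functions $g_1,\dots,g_m$ are concave in the first $m$ variables. Let $x\in\operatorname{int}C$ be feasible for $(P_g)$, and take partial supergradients $a_1,\dots,a_m\in\mathbb R^m$ of these functions at $x$.

Choose a nonzero $w\in\mathbb R^m$ orthogonal to $a_1,\dots,a_{m-1}$, with its sign chosen so that $a_m\cdot w\le0$. Then $x+t(w,0)$ is feasible for all small $t\ge0$. Hence no interior feasible point is isolated, and (c) holds. ∎

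Equality constraints can be treated similarly. Take $n=2$ and the single constraint $x_1x_2=0$. A $\mathscr C^2$-small perturbation of $x_1x_2$ has an indefinite Hessian, and hence no interior local extremum. It therefore has no isolated interior zero. So the problem is well posed for every $\mathscr C^2$ objective whose optimal solutions are interior. At the origin, both the Mangasarian–Fromovitz condition and the second-order constraint qualification of [16] fail.

We now adopt the parametric setting of [16]. Let $K$ be given by (1.1), let $V\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be of class $\mathscr C^2$ on $V\times\mathbb R^n$. Fix $\bar v\in V$, and abbreviate $f=f(\bar v,\cdot)$ and $p(v)=p(f(v,\cdot))$. The Lagrangian is

$$
l(v,x,y)=f_0(v,x)+\sum_{i=1}^my_if_i(v,x).
$$

For $x\in X(f)$ and $L\ge0$, let $Y_L(x)$ be the set of Lagrange multiplier vectors of norm at most $L$. Its elements are the $y$ such that

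$$
|y|\le L,\qquad\nabla_xl(\bar v,x,y)=0,\qquad y_i\ge0\ \text{ and }\ y_if_i(\bar v,x)=0\ \text{ for }1\le i\le s .
$$

Let $W(x)$ be the critical cone. It consists of the $w$ with $\nabla_xf_i(\bar v,x)\cdot w\le0$ for $i=0$ and for the active inequalities, and $\nabla_xf_i(\bar v,x)\cdot w=0$ for $i>s$. Put

$$
\mu_L(x,w,k)=\max_{y\in Y_L(x)}\Big\{\nabla_vl(\bar v,x,y)\cdot k+\tfrac12\,w\cdot\nabla^2_{xx}l(\bar v,x,y)w\Big\}. \tag{2.1}
$$

Denote by $p^+(\bar v;k)$ and $p_+(\bar v;k)$ the upper and lower limits of $[p(\bar v+tk')-p(\bar v)]/t$ as $t\downarrow0$ and $k'\to k$.

**Theorem 3.** *In this setting, suppose that $(P_f)$ is well posed for $\mathscr F=\mathscr C^2(C)$ and that $X(f)\subset\operatorname{int}C$. Let $L>\|f_0-p(f)\|/\rho(f)$.*

(a) *Every $x\in X(f)$ has a Lagrange multiplier vector $y$ with $|y|\le\|f_0-p(f)\|/\rho(f)$. For all $w\in W(x)$ and $k\in\mathbb R^d$,*

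$$
p^+(\bar v;k)\le\mu_L(x,w,k). \tag{2.2}
$$

*In particular, $\mu_L(x,w,0)\ge0$.*

(b) *Suppose in addition that each $x\in X(f)$ satisfies quadratic growth: for some $c>0$, one has $f_0(\bar v,x')\ge p(\bar v)+c|x'-x|^2$ for all feasible $x'$ near $x$. Then $p$ has finite Hadamard directional derivatives at $\bar v$, and*

$$
p'(\bar v;k)=\min_{x\in X(f)}\ \min_{w\in W(x)}\ \mu_L(x,w,k). \tag{2.3}
$$

Under the Mangasarian–Fromovitz condition, formulas of the type (2.3) are known; see Ioffe [11] and Bonnans and Shapiro [5, Chapter 4]. Once an exact penalty is available, our argument follows theirs. What is new is that continuity of the optimal value supplies the penalty, together with an explicit radius at which an unbounded multiplier set may be truncated.

For example, minimize $x_1^2+2x_2^2$ subject to $x_1x_2-v=0$ over the unit disc, with $\bar v=0$. Every real $y$ is a multiplier at the origin, so the untruncated maximum of $\nabla_vl\cdot k$ is $+\infty$ for $k\neq0$. Formula (2.3) gives the correct value

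$$
p'(0;k)=\min_w\{w_1^2+2w_2^2+L|w_1w_2-k|\}=2\sqrt2\,|k| .
$$

Two limitations should be noted. First, we give no general method for computing $\rho(f)$. Second, well-posedness concerns all perturbations from $\mathscr F$. A value function can be Lipschitz continuous along a special parameterization without it, as happens with redundant equality constraints. For this reason Theorem 3 does not contain the theorems of [16], whose hypotheses depend on the parameterization.

## 3. Estimates from above and below

The proofs use a single kind of perturbation: a multiple of the objective is added to the constraints. In the space of pairs (right-hand side, cost), this tilts the lines along which one minimizes. A steep part of the graph of the value function then becomes an overhang, and an overhang produces a jump.

Rank-one perturbations play a corresponding role in [9, 13]. The geometry is related to Riesz's rising sun lemma, and to the observation of Ball and Zarnescu [4] that a boundary which is a continuous graph in enough directions is Lipschitz. The function $q$ defined in (3.2) formally solves $\nabla_zq=q\nabla_uq$ when $p(f)=0$. Lemma 2 may thus be compared with the regularity of shock-free solutions of Burgers' equation [7].

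**Lemma 1.** *Let $g=(g_0,G)$ be continuous data with $p(g)<\infty$, and let $\omega=\max_C|g_0|$. Suppose that, for some unit vector $e$ and some $L,T>0$,*

$$
p(g_0,G+Te)>p(g)+LT. \tag{3.1}
$$

*Then there are $x^*\in C$, $\lambda^*\in\mathbb R$ and $\eta>0$ with*

$$
|\lambda^*|\le T+\omega/L,\qquad g_0(x^*)\le p(g)+LT,
$$

*which have the following property. Let $h_0$ be any continuous function with $h_0\ge g_0$ and $h_0(x^*)=g_0(x^*)$, and put $H=G+(\lambda^*+h_0/L)e$. Then:*

(i) *$H(x^*)\in K$;*

(ii) *if $\lambda\ge0$, $H(x)+\lambda e\in K$, and either $\lambda>0$ or $h_0(x)>g_0(x)$, then $h_0(x)>h_0(x^*)+\eta-L\lambda$.*

*In particular, the function $\lambda\mapsto p\big(g_0,\,G+(\lambda+g_0/L)e\big)$ is discontinuous at $\lambda^*$.*

**Proof.** Maximize $t-g_0(x)/L$ over the closed set

$$
\{(x,t)\in C\times\mathbb R\mid t\le T,\ G(x)+te\in K\}.
$$

This set contains $X(g)\times\{0\}$, and the upper level sets of the function being maximized are compact. Let the maximum $\lambda^*$ be attained at $(x^*,t^*)$. Then

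$$
-\omega/L\le-p(g)/L\le\lambda^*\le T+\omega/L,
\qquad
g_0(x^*)=L(t^*-\lambda^*)\le p(g)+Lt^*.
$$

If $t^*=T$, the last inequality would contradict (3.1). Hence $\eta=L(T-t^*)$ is positive. Since $H(x^*)=G(x^*)+t^*e$, assertion (i) holds.

Given $x$ and $\lambda$ as in (ii), put $t=\lambda^*+\lambda+h_0(x)/L$. Then $G(x)+te\in K$ and $t-g_0(x)/L>\lambda^*$. By the definition of $\lambda^*$, we must have $t>T$. Therefore

$$
h_0(x)>L(T-\lambda^*-\lambda)=g_0(x^*)+\eta-L\lambda,
$$

which is (ii).

Finally take $h_0=g_0$. By (i), the function in the last assertion is at most $g_0(x^*)$ at $\lambda^*$. By (ii), its lower limit from the right at $\lambda^*$ is at least $g_0(x^*)+\eta$. ∎

Now let $f$ be any continuous data with $p(f)<\infty$. For $u,z\in\mathbb R^m$ define

$$
q(u,z)=p\big(f_0,\ F+u+(f_0-p(f))z\big),\qquad\varphi(u)=q(u,0). \tag{3.2}
$$

Thus $\varphi$ is the usual optimal value under perturbations of the right-hand side. Let $\rho_0$ be the supremum of the $r\ge0$ such that $q$ is continuous on some neighborhood of $(0,z)$ whenever $|z|<r$. Let

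$$
\bar\kappa=\inf_{\delta>0}\ \sup_{|u|<\delta}\ \kappa(f_0,F+u).
$$

**Theorem 4.** *For all continuous data $f$ with $p(f)<\infty$,*

$$
\bar\kappa=1/\rho_0, \tag{3.3}
$$

*with the conventions $1/0=\infty$ and $1/\infty=0$.*

Subtracting a constant from $f_0$ changes neither $\bar\kappa$ nor $\rho_0$. Until the end of the proof of Theorem 4, we therefore assume that $p(f)=0$.

We use the familiar equivalence between exact penalization and calmness (cf. Burke [6]), which follows directly from (1.4). For finite $L\ge0$,

$$
\kappa(f_0,F+u)\le L\iff\varphi(u)<\infty\ \text{ and }\ \varphi(u')\ge\varphi(u)-L|u'-u|\ \text{ for all }u'. \tag{3.4}
$$

**Lemma 2.** *If $q$ is continuous on a neighborhood of $(0,0)$, then $\bar\kappa<\infty$.*

**Proof.** Let $q$ be continuous for $|u|<4\delta$ and $|z|<4\delta$. Put $\omega=\max_C|f_0|$, and take $L>\max\{1,\omega\}/\delta$.

Suppose that $|u|,|u'|<\delta$, $\varphi(u)<\infty$ and $\varphi(u')>\varphi(u)+L|u'-u|$. Write $u'=u+Te$ with $|e|=1$ and $0<T<2\delta$. Lemma 1, applied to $(f_0,F+u)$, shows that $q$ is discontinuous at $(u+\lambda^*e,\ e/L)$. This is impossible, because

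$$
|u+\lambda^*e|<\delta+2\delta+\delta,\qquad |e/L|<\delta .
$$

Since $\varphi(0)$ is finite, it follows that $\varphi$ is finite and $L$-Lipschitz on $\{|u|<\delta\}$. If $|u|<\delta/2$ and $|u'|\ge\delta$, then

$$
\varphi(u')\ge-\omega\ge\varphi(u)-2\omega\ge\varphi(u)-(4\omega/\delta)|u'-u| .
$$

By (3.4), $\bar\kappa\le\max\{L,4\omega/\delta\}$. ∎

**Lemma 3.** *Suppose that $L>0$ and that $\kappa(f_0,F+u)\le L$ for $|u|<\delta$. Let $0<\theta<1$ and $|z|\le\theta/L$.*

(a) *If $|u|<\delta$, then $q(u-\varphi(u)z,\,z)=\varphi(u)$.*

(b) *If $|u|<(1-\theta)\delta$, then $\beta=q(u,z)$ is finite and satisfies $\beta=\varphi(u+\beta z)$. Moreover $q(0,z)=0$, and $q$ is continuous on $\{|u|<(1-\theta)\delta,\ |z|\le\theta/L\}$.*

**Proof.** (a) An optimal solution for $(f_0,F+u)$ is feasible in the problem defining $q(u-\varphi(u)z,z)$. This gives the inequality $\le$.

Suppose that the latter problem had a feasible point with cost $\beta<\varphi(u)$. That point would be feasible for the constraint function $F+u+(\beta-\varphi(u))z$. By (3.4),

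$$
\beta\ge\varphi(u)-\theta\,(\varphi(u)-\beta)>\beta,
$$

which is absurd.

(b) By (3.4), $\varphi$ is $L$-Lipschitz on $\{|u|<\delta\}$, and $\varphi(0)=0$. Put $b=L|u|/(1-\theta)$. For $|\beta|\le b$ we have

$$
|u+\beta z|\le|u|/(1-\theta)<\delta .
$$

Hence $\beta\mapsto\varphi(u+\beta z)$ maps $[-b,b]$ into itself and is a contraction with factor $\theta$. Let $\beta$ be its fixed point. Part (a), applied at $u+\beta z$, gives $q(u,z)=\beta$. When $u=0$ we have $b=0$, so $q(0,z)=0$.

If $\beta'$ corresponds to $(u',z')$ in the same way, then

$$
(1-\theta)|\beta-\beta'|\le L|u-u'|+L|\beta'|\,|z-z'| .
$$

This proves continuity. ∎

**Proof of Theorem 4.** Lemma 3 gives $\rho_0\ge1/\bar\kappa$. Lemma 2 shows that $\bar\kappa=\infty$ forces $\rho_0=0$. It remains to exclude the case in which $0<\bar\kappa<\infty$ and $\rho_0>1/\bar\kappa$. Suppose that this case occurs.

By (3.4), there are $u_j\to0$ and $u_j'\ne u_j$ such that

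$$
\Delta_j=\varphi(u_j)-\varphi(u_j')>0,\qquad\Delta_j/|u_j-u_j'|\to\bar\kappa .
$$

After passing to a subsequence, the vectors $z_j=(u_j-u_j')/\Delta_j$ converge to some $\bar z$ with $|\bar z|=1/\bar\kappa<\rho_0$. Put $\beta_j=\varphi(u_j)$ and $\beta_j'=\varphi(u_j')$. Note that $\beta_j\to0$.

By Lemma 3(b), $q(0,z)=0$ for $|z|<1/\bar\kappa$. By continuity, $q(0,\bar z)=0$. The data $\bar f=(f_0,F+f_0\bar z)$ therefore have optimal value $0$, and the functions (3.2) associated with them are

$$
\bar q(u,z)=q(u,\bar z+z),\qquad\bar\varphi(u)=q(u,\bar z).
$$

Since $\bar q$ is continuous near $(0,0)$, Lemma 2 and (3.4) provide $M>0$ such that

$$
\bar\varphi(u')\ge\bar\varphi(u)-M|u'-u|\qquad\text{for all }u\text{ near }0\text{ and all }u' . \tag{3.5}
$$

We claim that

$$
\bar\varphi(u_j-\beta_j\bar z)=\beta_j\qquad\text{for large }j. \tag{3.6}
$$

Fix $z'=(1-\varepsilon)\bar z$, where $0<\varepsilon<1$ and $M\varepsilon|\bar z|\le\frac12$. Since $|z'|<1/\bar\kappa$, Lemma 3(a) applies to $f$ and gives, for large $j$,

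$$
\beta_j=q(u_j-\beta_jz',\,z')=\bar q(u_j-\beta_jz',\,z'-\bar z).
$$

Since $M|z'-\bar z|\le\frac12$ and $u_j-\beta_jz'\to0$, Lemma 3(b) applies to $\bar f$ and gives

$$
\beta_j=\bar\varphi\big(u_j-\beta_jz'+\beta_j(z'-\bar z)\big).
$$

This is (3.6).

On the other hand, an optimal solution for $(f_0,F+u_j')$ shows that $\bar\varphi(u_j'-\beta_j'\bar z)\le\beta_j'$. The arguments of $\bar\varphi$ here and in (3.6) differ by $\Delta_j(z_j-\bar z)$. Thus (3.5) yields

$$
\Delta_j\le M\Delta_j|z_j-\bar z| .
$$

This contradicts $z_j\to\bar z$. ∎

**Proof of Theorem 1.** Let $a=\|f_0-p(f)\|$. If $a=0$, then $f_0$ is constant and $\kappa(f)=0$. Suppose that $a>0$.

By (1.2), the mapping

$$
(u,z)\mapsto\big(f_0,\ F+u+(f_0-p(f))z\big)
$$

is continuous from $\mathbb R^{2m}$ into $\mathscr D$. It sends $(0,z)$ to a point at distance $a|z|$ from $f$. Hence $\rho_0\ge\rho(f)/a$, and Theorem 4 gives

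$$
\kappa(f)\le\bar\kappa=1/\rho_0\le a/\rho(f).
$$

This is (1.6).

Every $g$ sufficiently near $f$ is also well posed, and $\|g_0-p(g)\|/\rho(g)$ is continuous at $g=f$. Applying (1.6) to $g$, we obtain $\kappa(g)\le L$ on a neighborhood of $f$. Then (1.7) follows from (1.5), used at $g$ and at $h$. ∎

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b), and the converse is trivial.

Every fragile $g$ belongs to $\Sigma$. Indeed, suppose that $p(g_0,G+\lambda e)\to p(g)$ as $\lambda\downarrow0$. By compactness, the corresponding optimal solutions would converge to $x^*$, and so would enter $U$. This is excluded by the definition. Hence (a) implies (c).

To show that (c) implies (b), consider for each positive integer $j$ the following statement:

$$
\begin{gathered}
p(g_0,G+u)\le p(g)+j|u|\\
\text{whenever }\ \|g-f\|<1/j,\quad p(g)<p(f)+1/j,\quad|u|<1/j^2 .
\end{gathered} \tag{3.7}
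$$

*Suppose that (3.7) holds for some $j$.* Let $g$ and $h$ be close to $f$, with $p(g)<p(f)+1/(2j)$. Take $x\in X(g)$ and put $u=H(x)-G(x)$, so that $|u|\le\|H-G\|$. The point $x$ is feasible for $(h_0,H-u)$, and therefore

$$
p(h_0,H-u)\le p(g)+\|h_0-g_0\|<p(f)+1/j .
$$

Applying (3.7) to these data, we get

$$
p(h)\le p(g)+\|h_0-g_0\|+j\,\|H-G\| .
$$

The case $g=f$ shows that the proviso $p(g)<p(f)+1/(2j)$ is automatically satisfied near $f$. Thus (b) holds.

*Suppose that (3.7) fails for every $j$.* Given $j$, take $g$ and $u=Te$ that violate it, and apply Lemma 1 with $L=j$. Choose

$$
h_0(x)=g_0(x)+|x-x^*|^2/j,
$$

and let $h^j=(h_0,H)$ be the resulting data. They belong to $\mathscr D$.

By (i), $x^*$ is feasible for $h^j$. By (ii) with $\lambda=0$, every other feasible point has cost greater than $h_0(x^*)+\eta$. By (ii) with $\lambda>0$, it follows that $h^j$ is fragile, with

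$$
U=\{x\in C\mid h_0(x)<h_0(x^*)+\eta/2\},\qquad\lambda_0=\eta/(2j).
$$

The norms of the functions $|\cdot-x^*|^2$ are bounded for $x^*\in C$, since these functions form a bounded subset of a finite-dimensional subspace of $\mathscr F$. Moreover $|\lambda^*|\le j^{-2}+\|g_0\|/j$. Hence $h^j\to f$.

Finally,

$$
p(h^j)=g_0(x^*)\le p(g)+jT\le p(f)+2/j .
$$

Lower semicontinuity then gives $p(h^j)\to p(f)$. Thus (c) fails. ∎

**Proof of Theorem 3.** The mapping $v\mapsto f(v,\cdot)$ is continuous into $\mathscr C^2(C)^{m+1}$. By Theorem 1, for $v$ near $\bar v$,

$$
p(v)=\min_{x'\in C}\Theta(v,x'),\qquad\Theta(v,x')=f_0(v,x')+L\operatorname{dist}(F(v,x'),K). \tag{3.8}
$$

The function $\Theta$ is locally Lipschitz in $v$, uniformly in $x'\in C$. Hence $p$ is Lipschitz near $\bar v$.

(a) Fix $x\in X(f)$. Let $B$ be the compact convex set of vectors $y$ such that $|y|\le L$, $y_i\ge0$ for $i\le s$, and $y_i=0$ for the inequalities inactive at $(\bar v,x)$. For $(v,x')$ near $(\bar v,x)$,

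$$
\Theta(v,x')=\max_{y\in B}l(v,x',y).
$$

If $y\in B$ and $w\in W(x)$, then $l(\bar v,x,y)=p(\bar v)$ and $\nabla_xl(\bar v,x,y)\cdot w\le0$.

Take any $\zeta\in\mathbb R^n$, and evaluate (3.8) at

$$
v=\bar v+tk',\qquad x'=x+\sqrt t\,w+t\zeta .
$$

Taylor expansion, which is uniform in $y\in B$, gives

$$
p^+(\bar v;k)\le\max_{y\in B}\Big\{\nabla_xl\cdot\zeta+\nabla_vl\cdot k+\tfrac12\,w\cdot\nabla^2_{xx}l\,w\Big\}, \tag{3.9}
$$

where the derivatives are evaluated at $(\bar v,x,y)$.

The expression in braces is affine in $\zeta$ and in $y$, and $B$ is compact and convex. By the minimax theorem [15, Corollary 37.3.2], the infimum over $\zeta$ of the right side of (3.9) equals $\mu_L(x,w,k)$ if $Y_L(x)\neq\emptyset$, and equals $-\infty$ otherwise. The left side is finite, so $Y_L(x)\ne\emptyset$ and (2.2) holds.

The sets $Y_L(x)$ are compact and nested. Letting $L$ decrease to $\|f_0-p(f)\|/\rho(f)$, we obtain a multiplier with the stated bound. The last assertion of (a) is the case $k=0$ of (2.2).

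(b) Quadratic growth makes the points of the compact set $X(f)$ isolated, so $X(f)$ is finite. Choose a $\mathscr C^2$ function $\chi$ that is positive off $X(f)$ and satisfies $\chi(x')=|x'-x|^2$ near each $x\in X(f)$.

For small $c>0$, we have $f_0(\bar v,\cdot)-c\chi\ge p(\bar v)$ on the feasible set. Near $X(f)$ this follows from quadratic growth, and elsewhere from compactness. The problem with objective $f_0(\bar v,\cdot)-c\chi$ therefore still has optimal value $p(\bar v)$. By Theorem 1, its penalty threshold is at most $L$ when $c$ is small enough. Consequently

$$
\Theta(\bar v,x')\ge p(\bar v)+c\chi(x')\qquad\text{for all }x'\in C. \tag{3.10}
$$

Take $t_j\downarrow0$ and $k_j\to k$ along which the lower limit $p_+(\bar v;k)$ is attained. Let $x_j$ be optimal for the parameter $v_j=\bar v+t_jk_j$. Since $\Theta(v_j,x_j)=p(v_j)$, we have

$$
\Theta(\bar v,x_j)\le p(\bar v)+O(t_j).
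$$

By (3.10), $\chi(x_j)=O(t_j)$. After passing to a subsequence, we may write $x_j=x+\sqrt{t_j}\,w_j$ with $x\in X(f)$ and $w_j\to w$.

For $i=0,\dots,m$,

$$
f_i(v_j,x_j)-f_i(\bar v,x)=\sqrt{t_j}\,\nabla_xf_i(\bar v,x)\cdot w_j+O(t_j).
$$

The feasibility of $x_j$, together with $f_0(v_j,x_j)=p(\bar v)+O(t_j)$, now implies $w\in W(x)$.

For every $y\in Y_L(x)$, feasibility and Taylor expansion give

$$
p(v_j)\ge l(v_j,x_j,y)=p(\bar v)+t_j\Big\{\nabla_vl\cdot k+\tfrac12\,w\cdot\nabla^2_{xx}l\,w\Big\}+o(t_j).
$$

Hence $p_+(\bar v;k)\ge\mu_L(x,w,k)$ for this particular pair $(x,w)$. Since (2.2) holds for every pair, the derivative exists, formula (2.3) holds, and both minima are attained. ∎
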